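# Optimal Group Allocation for the Accuracy-Group Robustness Frontier via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The share of a training set given to each population subgroup affects both the average risk and the worst-group risk of the trained model. Under a power-law model of group risk, Liu et al. (2023) determined the allocation that minimizes any convex combination of the two. Their proof solves the subdifferential conditions of a Lagrangian and then builds the multipliers by an iterative procedure. We give a direct proof. A single threshold defines all the up-sampling factors, and one chain of two inequalities establishes existence, uniqueness and the form of the optimum together. The only tools are the intermediate value theorem and Jensen's inequality. The argument also gives the optimal risk and a closed-form test for whether a group is up-sampled.

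## 1 Introduction

A model can be accurate on average and still serve a small or difficult subgroup poorly. One remedy is to collect more data from that subgroup (Chen et al., 2018; Rolf et al., 2021). Under a fixed budget, the other subgroups pay for it.

**Accuracy-Group Robustness Frontier:** Liu et al. (2023) study this trade-off by putting weight $\omega$ on the population risk and weight $1-\omega$ on the worst-group risk. Their Theorem 1 ranks the groups by prevalence, adjusted for learning difficulty. It shows that the best allocation gives extra weight to an initial segment of this ranking.

**Goal:** We ask: *can the optimal allocation be written down and verified directly, for every $\omega$ and any number of groups?*

**Challenges with the Worst-group Term:** The objective is not smooth, and the set of worst groups depends on the unknown allocation. The only earlier proof of the theorem that we know of is the original one (Liu et al., 2023, Appendix I). It uses subdifferential calculus to express the optimum through multipliers, whose constraints in turn involve the optimum. It resolves this dependence with a loop that raises the multipliers in stages, and then checks termination and a loop invariant.

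**Contributions:**

- **A Direct Proof.** We prove the allocation theorem (Section 3) with no optimality conditions, no separate existence argument for the minimizer, and no algorithm or induction. The whole proof is in Appendix C. It combines three classical ideas: water-filling, least favorable priors, and the Cauchy–Schwarz proof of Neyman allocation.
- **Explicit Formulas.** We obtain the optimal risk, the threshold, and the value of $\omega$ below which each group is up-sampled.

The theorem itself is due to Liu et al. Their printed statement is labelled informal, and we prove the precise version that their proof addresses. Appendix A explains the differences, and Appendix B credits the earlier ideas.

**Notation and Problem Setup.** Let $\mathcal G$ be a set of $m$ groups, and let $\Delta$ be the set of probability vectors on $\mathcal G$ with positive entries. The population proportions are $\gamma\in\Delta$. A predictor $\hat f_{\alpha,n}$ is trained on $n$ examples with group proportions $\alpha\in\Delta$, where $\alpha$ is treated as a continuous variable. As in Liu et al., its expected risk on group $g$ obeys

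$$
\bar R_g(\alpha,n):=E\big[R(\hat f_{\alpha,n}\mid G=g)\big]=c_g(\alpha_g n)^{-p}+\tau n^{-q}+\delta, \tag{1}
$$

where $c_g,p,q>0$ and $\tau,\delta\ge 0$.

## 2 Method

This section explains where the solution comes from. The proof does not depend on it.

### 2.1 Replacing the Maximum by an Average

The population term gives group $g$ the weight $\omega\gamma_g$, and the remaining weight $1-\omega$ goes to the worst group. Spreading that remainder over the groups in any fixed way can only lower the objective. The resulting weights are $\gamma_g\theta_g$, where $\theta_g\ge\omega$ and $\sum_g\gamma_g\theta_g=1$. By Jensen's inequality, the average risk under these weights is smallest at $\alpha_g\propto(\gamma_gc_g\theta_g)^{1/(p+1)}$.

### 2.2 Choosing the Weights via a Threshold

The replacement loses nothing if only worst groups receive extra weight. At the allocation just found, the risk of group $g$ is a decreasing function of $\rho_g\theta_g$, where $\rho_g=\gamma_gc_g^{-1/p}$. So we raise the smallest of the numbers $\omega\rho_g$ to a common level $t$ and leave the others alone:

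$$
\rho_g\theta_g=\max\{\omega\rho_g,\,t\}.
$$

The level $t$ is chosen so that the weights sum to one.

## 3 Theoretical Analysis: The Optimal Training Data Distribution

**Definition 1 (Frontier Risk).** For $\omega\in[0,1]$, let

$$
F_\omega(\alpha,n):=\omega\sum_g\gamma_g\bar R_g(\alpha,n)+(1-\omega)\max_g\bar R_g(\alpha,n).
$$

**Definition 2 (Normalized Representation).** Let $\rho_g:=\gamma_gc_g^{-1/p}$, and list the groups as $g_1,\dots,g_m$ with $\rho_{g_1}\le\dots\le\rho_{g_m}$.

**Theorem 1 (Optimal Group-size Allocation; Liu et al., 2023).** *Assume (1) and let $\omega\in[0,1]$. There is a $t>0$ such that the factors*

$$
\theta_g:=\max\{\omega,\ t/\rho_g\}\qquad\text{satisfy}\qquad\sum_g\gamma_g\theta_g=1. \tag{2}
$$

*For any such $t$, the following hold.*

**(I) (Optimal Allocation)** *The unique minimizer of $F_\omega(\cdot,n)$ on $\Delta$ is*

$$
\alpha^\star_g=\frac{(\gamma_gc_g\theta_g)^{1/(p+1)}}{S},\qquad S:=\sum_h(\gamma_hc_h\theta_h)^{1/(p+1)}. \tag{3}
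$$

*The minimum value is $S^{p+1}n^{-p}+\tau n^{-q}+\delta$.*

**(II) (Up-sampled Groups)** *There is a $k\in\{0,\dots,m\}$ such that $\theta_{g_i}>\omega$ for $i\le k$ and $\theta_{g_i}=\omega$ for $i>k$. We have $k>0$ exactly when $\omega<1$. Every group in $\mathcal B:=\{g_1,\dots,g_k\}$ attains the worst-group risk at $\alpha^\star$.*

Appendix C gives the proof, which needs no separate cases for ties or for the endpoints $\omega=0$ and $\omega=1$. Table 1 compares it with the original.

| Task | Liu et al. (2023) | This paper |
|---|---|---|
| Construct $\theta$ | Loop of up to $m$ rounds, with two stopping rules and an invariant | One scalar equation |
| Find the form of $\alpha^\star$ | Lagrangian, subdifferential of the maximum, inversion of the derivative, elimination of a multiplier | One chain of two inequalities |
| Existence and uniqueness | Separate convexity argument | Equality case of the same chain |

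*Table 1: The steps of the two proofs.*

Both $t$ and $\mathcal B$ can be read off from the parameters.

**Corollary 1 (Closed Forms).** *For $\omega<1$, the threshold is unique and equals*

$$
t=\min_{1\le j\le m}\ \frac{1-\omega\sum_{i>j}\gamma_{g_i}}{\sum_{i\le j}c_{g_i}^{1/p}}. \tag{4}
$$

*Moreover, $g\in\mathcal B$ if and only if $\omega<\omega_g$, where*

$$
\omega_g:=\Big(\sum_h\gamma_h\max\{1,\rho_g/\rho_h\}\Big)^{-1}.
$$

Appendix D gives the proof. As an example, take $p=1$, $\gamma=(0.1,0.6,0.3)$, $c=(1,4,1)$ and $\omega=5/6$. Then $t=0.15$ and $\theta=(3/2,\,1,\,5/6)$, so $\mathcal B=\{1,2\}$. Here the majority group receives extra weight because it is hard to learn.

## 4 Conclusion

The allocation theorem rests on two facts: a maximum is at least an average, and $x^{-p}$ is strictly convex. A threshold selects the average for which both inequalities are tight at the same allocation.

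**Future Directions.** The closed form relies on the groups sharing the exponent and the additive terms in (1). It would be useful to know how far the optimum moves when these vary by group, or when the objective accounts for fluctuations of the group risks.

## A Additional Theory Discussion

### A.1 On the Statement of Theorem 1

The informal statement of Liu et al. includes the index $k$ both in the range where $\theta_{g_i}>\omega$ and in the range where $\theta_{g_i}=\omega$. The second range should start at $k+1$.

The normalization $\sum_g\gamma_g\theta_g=1$ comes from their proof. Without it, every $\alpha\in\Delta$ has the stated form, since we could scale all the factors above $\omega$ and take $k=m$. With it, $\alpha^\star$ determines $\theta$, so our factors are the same as theirs. At $\omega=1$ the normalization forces $\theta\equiv1$ and hence $k=0$.

### A.2 On the Order of Expectation and Maximum

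Liu et al. define the frontier risk using $E[\max_gR]$, but the objective minimized in their proof uses $\max_gE[R]$. Definition 1 follows their proof. The example below shows that the theorem is false in the other order.

Take three groups. Let the feature be the group identity, let $y\mid g\sim N(\mu_g,\tfrac12I_2)$, and use squared Euclidean loss. Weighted empirical risk minimization returns the sample mean of each group. The risk on group $g$ is therefore $1+X_g/(\alpha_gn)$, where the $X_g$ are independent standard exponential variables. So (1) holds with $p=c_g=\delta=1$ and $\tau=0$. Adding the constant $\tau n^{-q}$ to the loss gives any $\tau>0$ without changing the minimizers.

Let $\tilde F_\omega$ be the objective with $E[\max_gR]$. For $\omega>0$ it is strictly convex in $\alpha$, because $x\mapsto 1/x$ is strictly convex and maxima and expectations preserve convexity. Expand the maximum into minima by inclusion–exclusion. A minimum of independent exponential variables is exponential with the sum of their rates, so

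$$
n(\tilde F_\omega-1)=\sum_g\Big(\frac{\omega\gamma_g+1-\omega}{\alpha_g}-\frac{1-\omega}{1-\alpha_g}\Big)+1-\omega .
$$

Set $\omega=3/4$ and $\gamma=(5,5,152)/162$, and let $n$ be a multiple of $4$. At $\alpha=(\tfrac14,\tfrac14,\tfrac12)$, all three partial derivatives of the right side equal $-130/27$. This point is therefore the unique minimizer on $\Delta$. If $\alpha_g\propto(\gamma_g\theta_g)^{1/2}$ and $\sum_g\gamma_g\theta_g=1$, then

$$
\gamma_3\theta_3=\frac{\alpha_3^2}{\sum_g\alpha_g^2}=\frac23<\frac{19}{27}=\omega\gamma_3 .
$$

Thus even the conclusion $\theta_g\ge\omega$ fails.

## B Related Work

### B.1 Allocating data among subgroups

Liu et al. (2023) is the closest work. The score $\rho_g$, the normalization, and the idea of equalizing $\rho_g\theta_g$ on the up-sampled groups are all theirs. Formula (2) describes the state in which their loop ends. The case $\omega=1$ is due to Rolf et al. (2021), and for $p=1$ it has the form of the allocation of Neyman (1934). Stuart (1954) derived optimal sampling allocations from the Cauchy–Schwarz inequality. Our Jensen step is the version of that argument for general $p$, and is equivalent to Hölder's inequality. More recently, Pan et al. (2026) study subgroup allocation under a different, Gaussian feature model.

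### B.2 Trading off average and worst case

A Bayes rule is minimax if its prior is supported where its risk is largest (Lehmann and Casella, 1998, Section 5.1). Our proof follows this pattern, with the weights $\gamma_g\theta_g$ acting as a least favorable prior in a contamination class around $\gamma$ (for such classes, see Berger and Berliner, 1986). Fixing a common level by one scalar equation is the standard water-filling device (Boyd and Vandenberghe, 2004, Example 5.2).

In source coding, Charalambous et al. (2011) minimize a convex combination of average and maximum codeword length. This is the present problem with $-\log\alpha_g$ in place of $c_g\alpha_g^{-p}$. Their merging rule produces the same weights $\gamma_g\theta_g$ that (2) gives when all $c_g$ are equal. Charalambous et al. (2012) obtain a water-filling solution to a related coding problem from the Karush–Kuhn–Tucker conditions.

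The proofs below do not rely on any of these results.

## C Proof of Theorem 1

*Proof.* Write $r_g(\alpha)=c_g\alpha_g^{-p}$ and $M(\alpha)=\max_gr_g(\alpha)$. By (1), $F_\omega(\alpha,n)=n^{-p}\Phi(\alpha)+\tau n^{-q}+\delta$, where

$$
\Phi(\alpha)=\omega\sum_g\gamma_gr_g(\alpha)+(1-\omega)M(\alpha).
$$

**The threshold.** The function $H(t)=\sum_g\gamma_g\max\{\omega,t/\rho_g\}$ is continuous, and $H(\min_g\rho_g)\le1\le H(\max_g\rho_g)$. Hence (2) holds for some $t>0$. Fix any such $t$. All $\theta_g$ are positive, so (3) defines a point $\alpha^\star\in\Delta$.

We have $\theta_g>\omega$ exactly when $\omega\rho_g<t$, so these groups form an initial segment $\mathcal B$ of the ranking. Since

$$
\sum_g\gamma_g(\theta_g-\omega)=1-\omega, \tag{5}
$$

the segment is nonempty exactly when $\omega<1$.

**The lower bound.** For every $\alpha\in\Delta$,

$$
\begin{aligned}
\Phi(\alpha)&=\sum_g\gamma_g\big[\omega\, r_g(\alpha)+(\theta_g-\omega)M(\alpha)\big] &&\text{by (5)}\\
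&\overset{\text{(a)}}{\ge}\sum_g\gamma_g\theta_g\,r_g(\alpha) &&\text{since }\theta_g\ge\omega,\ M\ge r_g\\
&=S^{p+1}\sum_g\alpha_g^\star\Big(\frac{\alpha_g}{\alpha_g^\star}\Big)^{-p} &&\text{by (3)}\\
&\overset{\text{(b)}}{\ge}S^{p+1}\Big(\sum_g\alpha_g\Big)^{-p}=S^{p+1}.
\end{aligned}
$$

Step (b) is Jensen's inequality for the strictly convex function $x\mapsto x^{-p}$, with weights $\alpha_g^\star$.

**The equality case.** Step (b) is an equality exactly when all the ratios $\alpha_g/\alpha_g^\star$ agree, that is, when $\alpha=\alpha^\star$. At that point, (3) and (2) give

$$
r_g(\alpha^\star)=S^p(\rho_g\theta_g)^{-p/(p+1)}=S^p\big(\max\{\omega\rho_g,\,t\}\big)^{-p/(p+1)}.
$$

This is at most $S^pt^{-p/(p+1)}$, with equality for $g\in\mathcal B$. So $r_g(\alpha^\star)=M(\alpha^\star)$ whenever $\theta_g>\omega$, which completes (II) and makes (a) an equality at $\alpha^\star$. Therefore $\Phi(\alpha^\star)=S^{p+1}<\Phi(\alpha)$ for every $\alpha\ne\alpha^\star$, which is (I). ∎

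## D Proof of Corollary 1

*Proof.* Let $t>0$ satisfy (2). Since $\gamma_g/\rho_g=c_g^{1/p}$, every $j\in\{1,\dots,m\}$ satisfies

$$
1=\sum_g\max\{\omega\gamma_g,\ tc_g^{1/p}\}\ \ge\ t\sum_{i\le j}c_{g_i}^{1/p}+\omega\sum_{i>j}\gamma_{g_i}.
$$

Equality holds at $j=k$, and $k\ge1$ because $\omega<1$. This proves (4), and so $t$ is unique.

The function $H$ from Appendix C is nondecreasing on $[0,\infty)$, has $H(0)=\omega<1$, and equals $1$ only at $t$. Hence $\omega\rho_g<t$ if and only if $H(\omega\rho_g)<1$. Since $H(\omega\rho_g)=\omega/\omega_g$, this is the stated test. ∎
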